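\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\e}{\mathrm{e}}
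\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\dt}{\Delta t}
\newcommand{\PG}{P_{\mathrm{G}}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\jq}{\langle q\rangle}

\begin{document}

\title{Ergodicity of Hamiltonian Monte Carlo algorithms with reversibility checks for nonseparable Hamiltonian functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo (HMC) with a nonseparable Hamiltonian function is usually built on implicit integrators. Lelièvre, Santet and Stoltz proved that a reversibility check makes the target measure invariant for any time step, and left the convergence of the resulting Markov chains open. For Hamiltonian functions with a positive definite Hessian in the momenta, we give a necessary and sufficient condition on the nonlinear solver for this convergence. Two common solvers violate it for every time step, already for a Gaussian target. When the solver is started from zero momentum, we prove on the contrary that one-step HMC and generalized HMC are ergodic for every time step, with no growth condition. We next establish the geometric ergodicity of Riemannian manifold HMC with the generalized Störmer--Verlet scheme. For short integration times, the spectral gap is bounded from below uniformly in the number of steps and, when the force grows at infinity, it is asymptotically the gap of the overdamped Langevin dynamics multiplied by the effective time step. For a potential of order~$|q|^\beta$ and a diffusion coefficient of order~$|q|^\gamma$, both radial, geometric ergodicity holds for short integration times if and only if~$2-2\beta\leqslant\gamma\leqslant2-\beta$.
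\end{abstract}

\section{Introduction}

Thermodynamic averages in statistical physics and posterior expectations in Bayesian inference are integrals in high dimension, which are commonly estimated by time averages along a Markov chain. Such an estimator is consistent when the target measure is invariant and the chain is irreducible. Error bars rest on a further property, typically a geometric rate of convergence~\cite{MT}.

We study these properties for Hamiltonian Monte Carlo (HMC)~\cite{Duane} and its generalized version with partial refreshment of the momenta (GHMC)~\cite{Horowitz}. The target is the probability measure~$\mu(\dd q\,\dd p)\propto\e^{-H(q,p)}\,\dd q\,\dd p$, where~$H$ is even in~$p$, and its marginal in position is denoted by~$\pi$. We do not assume that~$H$ is the sum of a function of~$q$ and a function of~$p$. The main example is Riemannian manifold HMC (RMHMC)~\cite{GC}, for which
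\begin{equation}\label{eq:RMHMC}
H(q,p)=U(q)+\frac12p^\tr D(q)p,\qquad U=V-\frac12\ln\det D,\qquad \pi(\dd q)\propto\e^{-V(q)}\,\dd q,
\end{equation}
with~$D(q)$ symmetric positive definite. Proposals~$(q,p)\mapsto(q',p')$ are most often generated by the generalized Störmer--Verlet (GSV) scheme
\begin{equation}\label{eq:GSV}
\left\{\begin{aligned}
u&=p-\frac{\dt}{2}\nabla_qH(q,u),\\
q'&=q+\frac{\dt}{2}\big(\nabla_pH(q,u)+\nabla_pH(q',u)\big),\\
p'&=u-\frac{\dt}{2}\nabla_qH(q',u),
\end{aligned}\right.
\end{equation}
or by the implicit midpoint rule (IMR). The solver applied to these implicit equations can fail, or can select a solution from which it does not find its way back. Lelièvre, Santet and Stoltz~\cite{LSS} reject the move in both cases, following what is done for constrained systems in~\cite{ZHG,LRS}. Their main result is that~$\mu$ is then invariant for HMC and GHMC, whatever~$\dt$. A similar check was proposed independently in~\cite{NDD} for barrier metrics.

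Irreducibility is explicitly left aside in~\cite{LSS}. It is not automatic, because the check restores invariance by deleting moves, and it may delete all the moves out of a region. As for rates, Brofos, Roy and Lederman~\cite{BRL} point out that no theory of geometric ergodicity is available for RMHMC. They obtain a geometrically ergodic method by mixing RMHMC with another kernel which has this property.

\paragraph{Main results.} We strengthen the invariance theorem of~\cite{LSS} into convergence theorems.
\begin{itemize}
\item First, we determine which solvers lead to ergodic chains. For one step of IMR or GSV and~$\nabla_p^2H>0$, HMC and GHMC are ergodic from every initial condition if and only if, at each position, at least one momentum passes the check (Theorem~\ref{thm:criterion}). For the standard Gaussian target and~$D(q)=\sqrt{1+q^2}$, this fails for \emph{every}~$\dt>0$ with the usual fixed-point iterations, and also with Newton's method initialized as in~\cite{LSS} (Proposition~\ref{prop:failure}).
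\item Second, we show that it suffices to start the iterations from~$u=0$ and~$q'=q$. The HMC and GHMC algorithms of~\cite{LSS} based on GSV are then ergodic for \emph{every}~$\dt>0$. The only structural condition on~$H$ concerns its behavior near~$p=0$ (Theorem~\ref{thm:ergodic}).
\item Third, we prove that RMHMC with~$L$ steps of GSV is geometrically ergodic, under explicit conditions on~$V$ and~$D$ which allow both~$D$ and~$D^{-1}$ to be unbounded (Theorem~\ref{thm:geometric}). When~$T=L\dt$ is small, the spectral gap is at least~$\kappa T^2$, with~$\kappa>0$ independent of~$L$ and~$\dt$. If the force grows at infinity, the gap is equivalent to~$\lambda T^2/2$, where~$\lambda$ is the spectral gap of the overdamped Langevin dynamics with diffusion coefficient~$D$. The conditions are sharp for power laws (Theorem~\ref{thm:sharp}).
\end{itemize}
As in the theorems of~\cite{LSS}, a solver which succeeds is taken to return an exact solution, so that stopping tolerances and round-off errors are not considered. We do not track the dependence of the constants on the dimension.

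Let us describe the closest earlier results. For separable Hamiltonian functions, irreducibility and geometric ergodicity of HMC are studied in~\cite{CLS,LBBG,DMS}, rates which are uniform in the time step are obtained in~\cite{DM} for the one-step method, and the one-step IMR proposal is treated in the recent preprint~\cite{Dobson}. It is suggested in the final discussion of~\cite{LBBG}, on the basis of a change of variables in dimension one, that the Hessian metric should give a well-behaved sampler for potentials~$|q|^\beta$. Remark~\ref{rem:examples} confirms this for~$\beta>1$, in any dimension and for the discretized algorithm. For position-dependent metrics, mixing times of discretized RMHMC on polytopes are bounded in~\cite{KLSV} for small time steps, and geometric ergodicity of the random walk Metropolis algorithm is analyzed in~\cite{Liv}, where the exponent~$2-2\beta$ already appears.

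\paragraph{Outline of the work.} Section~\ref{sec:frozen} recalls the algorithms, states the criterion for ergodicity and presents the counterexample. Solvers which satisfy the criterion for any time step are constructed in Section~\ref{sec:ergodic}. Rates of convergence for RMHMC are the subject of Section~\ref{sec:geometric}. The longer proofs are gathered in Section~\ref{sec:proofs}.

\section{Numerical solvers and frozen positions}\label{sec:frozen}

After recalling the framework of~\cite{LSS} in Section~\ref{sec:setting}, we reduce ergodicity to a pointwise property of the solver in Section~\ref{sec:criterion}, and show in Section~\ref{sec:failure} that this property can fail.

Throughout, $\cO\subset\R^m$ is open and connected, $\cX=\cO\times\R^m$ and~$S(q,p)=(q,-p)$. The function~$H$ is~$\cC^2$ on~$\cX$, it satisfies~$H\circ S=H$, and~$q\mapsto\int\e^{-H(q,p)}\dd p$ is finite, continuous and integrable. We write~$\mu(\dd p|q)$ for the conditional law of the momenta.

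\subsection{HMC and GHMC with reversibility checks}\label{sec:setting}

A numerical scheme is a~$\cC^1$ system of equations~$\Phi(x,y)=0$, whose unknown~$y=(y_1,\dots,y_k)\in\cX^k$ lists the intermediate configurations and the new configuration~$y_k$. For IMR, $k=1$, and the equations are~$q'=q+\dt\,\nabla_pH(\bar q,\bar p)$ and~$p'=p-\dt\,\nabla_qH(\bar q,\bar p)$, where~$(\bar q,\bar p)$ is the midpoint of~$(q,p)$ and~$(q',p')$. For GSV, $k=2$ and~$y_1=(q+\frac{\dt}{2}\nabla_pH(q,u),u)$.

A \emph{numerical solver}~\cite[Definition~3]{LSS} is a continuous map~$\chi=(\chi_1,\dots,\chi_k)$ on an open set~$\cA\subset\cX$ such that~$\Phi(x,\chi(x))=0$ and~$\nabla_y\Phi(x,\chi(x))$ is invertible. With~$\psi=S\circ\chi_k$, the set of configurations which pass the reversibility check is
\[
\cB=\Big\{x\in\cA:\ \psi(x)\in\cA,\ \chi(\psi(x))=\big(S\chi_{k-1}(x),\dots,S\chi_1(x),Sx\big)\Big\}.
\]
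We assume that the zero set of~$\Phi$ is stable under~$(x,y_1,\dots,y_k)\mapsto(Sy_k,\dots,Sy_1,Sx)$ and that~$|\det\nabla\psi|=1$. Both properties hold for any solver of IMR or GSV~\cite[Propositions~2 and~4]{LSS}. They therefore also hold for~$L$ successive steps, viewed as a single scheme.

Let~$Q(x)$ be the position component of~$\psi(x)$. Define the acceptance probability and the Metropolis kernel by
\[
a(x)=\mathbf 1_{\cB}(x)\min\big(1,\e^{H(x)-H(\psi(x))}\big),\qquad \cM(x,\cdot)=a(x)\delta_{\psi(x)}+(1-a(x))\delta_x.
\]
The HMC kernel~$P$ on~$\cO$ draws~$p$ from~$\mu(\dd p|q)$, applies~$\cM$ and keeps the position. The GHMC kernel on~$\cX$ is~$\PG=\cR\cM S\cR$, where~$\cR$ keeps~$q$ and updates~$p$ with a kernel~$\cR_q$ preserving~$\mu(\dd p|q)$. We assume that
\begin{equation}\label{eq:refresh}
\cR_q(p,\dd p')\geqslant r(q,p,p')\,\dd p'
\end{equation}
for a measurable function~$r>0$. This covers a Metropolis-adjusted Langevin update of the momenta. Equality holds for the Ornstein--Uhlenbeck updates used with~\eqref{eq:RMHMC}.

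We rely on the following results~\cite[Lemmas~1 and~6, Propositions~5 and~7--9]{LSS}: \emph{the set~$\cB$ is open, $\psi$ is a~$\cC^1$ involution of~$\cB$, and~$\cM$ is reversible with respect to~$\mu$. Consequently, $P$ is reversible with respect to~$\pi$, and~$\PG$ leaves~$\mu$ invariant.}

\subsection{A criterion for ergodicity}\label{sec:criterion}

We say that a chain is \emph{ergodic from an initial condition} if, started there, its law converges to the target in total variation and the time averages of any integrable observable converge almost surely to its mean.

\begin{definition}
A position~$q\in\cO$ is \emph{frozen} if there is no~$p$ such that~$(q,p)\in\cB$. It is \emph{mobile} if there is~$p$ such that~$(q,p)\in\cB$ and~$\nabla_pQ(q,p)$ is invertible.
\end{definition}

A frozen position cannot be left, and it cannot be entered either since~$\psi(\cB)=\cB$. If the frozen positions have positive measure, the chains are therefore ergodic from no initial condition. The next result, proved in Section~\ref{sec:proof_criterion}, shows that frozen positions are the only obstruction in the usual situations.

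\begin{theorem}\label{thm:criterion}
Fix~$\dt>0$ and a numerical solver.
\begin{enumerate}[label=(\roman*)]
\item If all positions are mobile, then~$P$ and~$\PG$ are Lebesgue-irreducible and aperiodic. Their unique invariant probability measures are~$\pi$ and~$\mu$, and they are ergodic from almost every initial condition. Moreover, compact subsets of~$\cO$ are small for~$P$.
\item Consider one step of IMR or GSV. Assume that~$\nabla_p^2H$ is positive definite on~$\cX$ and, for GHMC, that equality holds in~\eqref{eq:refresh}. Then each of the two chains is ergodic from every initial condition if and only if no position is frozen.
\end{enumerate}
\end{theorem}

\subsection{Loss of ergodicity for the usual initial guesses}\label{sec:failure}

The first equation of~\eqref{eq:GSV} is commonly solved by fixed-point iterations started from~$u^0=p$. In~\cite[Section~4]{LSS}, it is solved by Newton's method started from the explicit Euler predictor~$u^0=p-\frac{\dt}{2}\nabla_qH(q,p)$. Since~$u$ is the only unknown in this equation, the iterates~$u^j$ are the same whether Newton's method is applied to the equations one after the other or to the full system. In both cases we let the iterations run to convergence: the solver can succeed only if~$u^j$ tends to the component~$u$ of a solution of~\eqref{eq:GSV}.

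\begin{proposition}\label{prop:failure}
Consider~\eqref{eq:RMHMC} with~$\cO=\R$.
\begin{enumerate}[label=(\roman*)]
\item For fixed-point iterations started from~$p$, any~$q$ with~$\dt^2D'(q)U'(q)>8$ is frozen.
\item For~$D(q)=\sqrt{1+q^2}$ and Newton's method started from the explicit Euler predictor, any~$q$ with~$\dt^2D'(q)U'(q)>6$ is frozen.
\end{enumerate}
In particular, for~$V(q)=q^2/2$, $D(q)=\sqrt{1+q^2}$, either solver and any~$\dt>0$, HMC and GHMC are ergodic from no initial condition.
\end{proposition}

\begin{proof}
Set~$\alpha=\dt D'(q)/4$, $f=\dt U'(q)/2$ and~$\sigma=\alpha f=\dt^2D'(q)U'(q)/8$. The first equation of~\eqref{eq:GSV} reads~$u+\alpha u^2=p-f$.

(i) Here~$\sigma>1$. The variables~$z_j=\alpha u^j$ satisfy~$z_{j+1}=c-z_j^2$ and~$z_0=c+\sigma$, with~$c=\alpha(p-f)$. There is no fixed point if~$c<-1/4$. Otherwise, write~$c=z_\star^2-z_\star$ with~$z_\star\geqslant1/2$. Then
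\[
z_0-z_\star=(z_\star-1)^2+\sigma-1>0,\qquad |z_{j+1}|-z_\star\geqslant(|z_j|+z_\star)(|z_j|-z_\star).
\]
Since~$z_0+z_\star>1$, it follows that~$|z_j|\to\infty$, whatever~$p$.

(ii) Here~$\sigma>3/4$. For any solution of~\eqref{eq:GSV}, the second equation and the Cauchy--Schwarz inequality give
\[
w:=1+2\alpha u=1+\frac{D'(q)(q'-q)}{D(q)+D(q')}=\frac{1+qq'+D(q)D(q')}{D(q)\,(D(q)+D(q'))}>0.
\]
If a solution exists, Newton's iterates~$w_j=1+2\alpha u^j$ satisfy~$w_{j+1}=(w_j+w^2/w_j)/2$, so that they all have the sign of
\[
w_0=1+2\alpha p-2\alpha^2p^2-2\sigma\leqslant\frac32-2\sigma<0.
\]
They cannot converge to~$w$.

The last statement follows since~$D'(q)U'(q)\sim|q|$ as~$|q|\to\infty$ in this example.
\end{proof}

In this example, the frozen set has a very small probability when~$\dt$ is small, but a simulation started in it never moves.

\section{Ergodic HMC schemes for any time step}\label{sec:ergodic}

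We define the solvers in Section~\ref{sec:rest}, and prove ergodicity in Section~\ref{sec:any_dt}.

\subsection{Numerical solvers started from rest}\label{sec:rest}

Write the first two equations of~\eqref{eq:GSV} as~$u=G_1(u)$ and~$q'=G_2(q')$.

\begin{definition}\label{def:rest}
A \emph{solver started from rest} solves~$u=G_1(u)$ from the initial guess~$0$, and then~$q'=G_2(q')$ from the initial guess~$q$, by Newton's method or by fixed-point iterations. It succeeds if the intermediate configuration~$y_1$ is in~$\cX$ and, for~$i=1,2$, the iterates are well defined and converge to a fixed point of~$G_i$ at which
\begin{itemize}
\item $\I_m-\nabla G_i$ is invertible, in the case of Newton's method;
\item $\nabla G_i$ has spectral radius less than~$1$, in the case of fixed-point iterations.
\end{itemize}
\end{definition}

For both methods, the first iterate is~$p-\frac{\dt}{2}\nabla_qH(q,0)$. This explicit update is not new in itself, as it is also the first stage of the splitting integrator of~\cite{NDD}. What matters here is its effect on irreducibility.

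\begin{lemma}\label{lem:solver}
Definition~\ref{def:rest} yields a numerical solver in the sense of Section~\ref{sec:setting}.
\end{lemma}

\begin{proof}
Up to reordering, $\nabla_y\Phi$ is block triangular with diagonal blocks~$\I_m-\nabla G_1$, $\I_m$, $\I_m-\nabla G_2$ and~$\I_m$. It is thus invertible upon success. Suppose that the solver succeeds at~$x_0$, and consider the two equations in turn. By the implicit function theorem, the fixed point extends to a~$\cC^1$ function~$y(x)$ near~$x_0$. Since~$\nabla G_i$ is continuous, there are a norm and a radius~$\eta>0$ such that, for~$x$ near~$x_0$, one iteration multiplies the distance to~$y(x)$ by at most a fixed factor less than~$1$ as soon as this distance is less than~$\eta$. At~$x_0$, the distance is less than~$\eta$ after finitely many iterations. By continuity, the same is true near~$x_0$. The solver therefore succeeds near~$x_0$ and returns~$y(x)$.
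\end{proof}

\subsection{Ergodicity}\label{sec:any_dt}

Since~$H$ is even, $p=0$ is always a critical point of~$H(q,\cdot)$.

\begin{assumption}\label{ass:rest}
For each~$q\in\cO$, the point~$p=0$ is either a strict local minimizer or a nondegenerate critical point of~$H(q,\cdot)$.
\end{assumption}

This holds whenever~$H$ is strictly convex in~$p$, and in particular for~\eqref{eq:RMHMC} with arbitrary~$\cC^2$ functions~$V$ and~$D$.

\begin{theorem}\label{thm:ergodic}
Suppose that Assumption~\ref{ass:rest} holds, and consider one step of GSV with a solver started from rest. Then, for any~$\dt>0$, all positions are mobile. Hence HMC and GHMC are irreducible, aperiodic, and ergodic from almost every initial condition. They are ergodic from every initial condition if~$\nabla_p^2H$ is positive definite and, for GHMC, equality holds in~\eqref{eq:refresh}.
\end{theorem}

\begin{proof}
Fix~$q$, and consider the momentum which is exactly cancelled by the force in half a step:
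\[
x_q=\Big(q,\frac{\dt}{2}\nabla_qH(q,0)\Big).
\]
Since~$\nabla_pH(\cdot,0)$ vanishes identically, so do the mixed second derivatives of~$H$ at~$p=0$. Starting from~$x_q$, the triple~$(u,q',p')=(0,q,-p)$ therefore solves~\eqref{eq:GSV}, with~$\nabla G_1=\nabla G_2=0$ at this solution, however large~$\dt$ is. The initial guesses are exact, so that the solver succeeds and~$\psi(x_q)=x_q$. The intermediate configuration~$(q,0)$ is fixed by~$S$. Thus~$x_q\in\cB$.

As~$\cB$ is open, all nearby momenta pass the check. They are parametrized diffeomorphically by~$u$ in a small ball, through~$p=u+\frac{\dt}{2}\nabla_qH(q,u)$. Let~$\widetilde Q(u)$ be the corresponding proposal. By the implicit function theorem and the continuity of the solver, there are~$\eta,\eta'>0$ such that, for~$|u|\leqslant\eta$, the point~$\widetilde Q(u)$ is the only solution of the second equation of~\eqref{eq:GSV} with~$|q'-q|<\eta'$. It remains to find a point where~$\nabla\widetilde Q$ is invertible.

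In the nondegenerate case, $\nabla\widetilde Q(0)=\dt\,\nabla_p^2H(q,0)$ is invertible. In the case of a strict local minimizer, reduce~$\eta$ so that~$H(q,u)>H(q,0)$ for~$|u|=\eta$. For~$q'$ close to~$q$, the function
\[
u\mapsto\frac{\dt}{2}\big(H(q,u)+H(q',u)\big)-u\cdot(q'-q)
\]
then attains its minimum over~$\{|u|\leqslant\eta\}$ at an interior point, at which~$\widetilde Q(u)=q'$. The image of the~$\cC^1$ map~$\widetilde Q$ thus has positive measure, and~$\widetilde Q$ has a regular point by Sard's theorem. The other statements follow from Theorem~\ref{thm:criterion}.
\end{proof}

\begin{remark}
The proof applies to any numerical solver which returns~$(u,q')=(0,q)$ at~$x_q$. An example is the idealized Newton algorithm of~\cite[Section~4.2]{LSS}, with any number of iterations, once its predictor is replaced by~$((q,0),(q,-p))$.
\end{remark}

\section{Geometric ergodicity of RMHMC}\label{sec:geometric}

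In this section, $H$ is given by~\eqref{eq:RMHMC} with~$V$ and~$D$ smooth. The proposal consists of~$L\geqslant1$ steps of GSV, each computed with a solver started from rest, and~$T=L\dt$ is the integration time. Sufficient conditions for geometric ergodicity are given in Section~\ref{sec:rates}, and their sharpness is discussed in Section~\ref{sec:sharp}.

We call~$P$ \emph{geometrically ergodic} if~$\|P^n(q,\cdot)-\pi\|_{\mathrm{TV}}\leqslant C(q)\varrho^n$ for all~$q$ and~$n$, with~$\varrho<1$. Let~$\|P\|_0$ be the norm of~$P$ on the functions of~$L^2(\pi)$ with mean zero, so that~$1-\|P\|_0$ is the spectral gap. For a reversible kernel, geometric ergodicity implies~$\|P\|_0<1$, and hence a central limit theorem for all square integrable observables~\cite{RR,RT01}.

\subsection{Rates of convergence}\label{sec:rates}

The generator of the overdamped Langevin dynamics with diffusion coefficient~$D$, and its spectral gap, are
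\[
\cL f=(\operatorname{div}D-D\nabla V)\cdot\nabla f+D:\nabla^2f,\qquad
\lambda=\inf_{f\in\cC_c^\infty(\cO)\setminus\{0\}}\frac{\int\nabla f^\tr D\nabla f\,\dd\pi}{\mathrm{Var}_\pi(f)}.
\]
We denote by~$\Gamma=\nabla U^\tr D\nabla U$ the squared norm of the force. Regularity near a position~$q$ is measured in coordinates in which~$D(q)$ is the identity:
\[
U_q(z)=U\big(q+D(q)^{1/2}z\big),\qquad D_q(z)=D(q)^{-1/2}D\big(q+D(q)^{1/2}z\big)D(q)^{-1/2}.
\]

\begin{definition}
A length~$\ell>0$ and a force~$F>0$ are \emph{admissible at~$q$} if, for all~$|z|\leqslant\ell$, the point~$q+D(q)^{1/2}z$ is in~$\cO$ and, in operator norm,
\[
\|\nabla^kD_q(z)\|\leqslant\ell^{-k},\qquad\|\nabla^kU_q(z)\|\leqslant F\ell^{1-k},\qquad k=1,2,3.
\]
\end{definition}

\begin{assumption}\label{ass:geo}
The sublevel sets of~$U$ are compact. There are continuous functions~$\ell$ and~$F$, admissible at each point, constants~$c_0,C_0>0$ and a compact set~$K_0\subset\cO$ such that
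\begin{enumerate}[label={[H.\roman*]},align=left]
\item\label{H1} $1\leqslant F\leqslant C_0\ell$ on~$\cO$;
\item\label{H2} $\cL U\leqslant-c_0F^2$ outside~$K_0$;
\item\label{H3} $\nabla U^\tr D\nabla\Gamma\geqslant c_0F^3/\ell-C_0$ on~$\cO$.
\end{enumerate}
\end{assumption}

Condition~\ref{H1} is the analogue, in the metric~$D^{-1}$, of a globally Lipschitz force, and~\ref{H2} is a Lyapunov condition for the diffusion. Condition~\ref{H3} asks that the force weaken as one moves downhill. It holds automatically when~$F^3/\ell$ is bounded. None of these conditions refers to the solver or to the acceptance probability. Limits at infinity are understood as~$U(q)\to\infty$.

\begin{theorem}\label{thm:geometric}
Suppose that Assumption~\ref{ass:geo} holds.
\begin{enumerate}[label=(\roman*)]
\item There are~$T_\star,\kappa>0$ such that, for all~$L\geqslant1$ and~$\dt>0$ with~$T=L\dt\leqslant T_\star$, the kernel~$P$ is geometrically ergodic and~$\|P\|_0\leqslant1-\kappa T^2$.
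\item If~$F\to\infty$ at infinity, then~$1-\|P\|_0=(\lambda+\mathrm{o}(1))\,T^2/2$ as~$T\to0$, uniformly in~$L$.
\item If~$F/\ell\to0$ at infinity and~$L=1$, then~$P$ is geometrically ergodic for every~$\dt>0$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:trajectory} to~\ref{sec:gap}. For~$L=1$, it is shown in~\cite[Proposition~11]{LSS}, under hypotheses on the solver, that one iteration approximates the diffusion over the time~$\dt^2/2$. Item~(ii) is a long-time counterpart of this result. It shows that a choice of~$D$ which increases~$\lambda$ accelerates the Metropolized chain by the same factor when~$T$ is small.

A spectral gap for HMC carries over to GHMC. Let~$\Pi$ be the conditional expectation given~$q$, acting on~$L^2(\mu)$.

\begin{corollary}\label{cor:GHMC}
In cases~(i) and~(iii) of Theorem~\ref{thm:geometric}, assume that~$\omega:=\|\cR-\Pi\|_{L^2(\mu)}<1$. Then~$\PG$ has norm less than~$1$ on the functions of~$L^2(\mu)$ with mean zero.
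\end{corollary}

\begin{proof}
Take~$f,g$ with mean zero and norm~$1$, and let~$t=\max(\|f-\Pi f\|,\|g-\Pi g\|)$. Since~$\cR\Pi=\Pi\cR=\Pi$ and~$\cM S$ is a contraction,
\[
|\langle g,\PG f\rangle|\leqslant\|\cR^*g\|\,\|\cR f\|\leqslant\sqrt{1-(1-\omega^2)t^2}.
\]
Since~$\Pi\cM S\Pi=P\Pi$, we also have~$|\langle g,\PG f\rangle|\leqslant\|P\|_0+2t$. The minimum of the two bounds is bounded away from~$1$ for~$t\in[0,1]$.
\end{proof}

The condition on~$\cR$ holds for instance for the update~$p\mapsto\omega p+\sqrt{1-\omega^2}\,D(q)^{-1/2}\xi$, with~$0\leqslant\omega<1$ and~$\xi\sim\cN(0,\I_m)$, as seen on Hermite polynomials.

\subsection{Sharpness for power laws}\label{sec:sharp}

Let~$\jq=\sqrt{1+|q|^2}$. The following result is proved in Section~\ref{sec:proof_sharp}.

\begin{theorem}\label{thm:sharp}
Let~$\cO=\R^m$, $V(q)=\jq^\beta$ and~$D(q)=\jq^\gamma\,\I_m$, with~$\beta>0$ and~$\gamma\in\R$.
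\begin{enumerate}[label=(\roman*)]
\item If~$2-2\beta\leqslant\gamma\leqslant2-\beta$, then Assumption~\ref{ass:geo} holds. Moreover, $F\to\infty$ when~$\gamma>2-2\beta$, and~$F/\ell\to0$ when~$\gamma<2-\beta$.
\item Otherwise, $\|P\|_0=1$ for all~$\dt>0$ and~$L\geqslant1$, so that~$P$ is not geometrically ergodic. When~$\gamma>2-\beta$, this is true for any numerical solver.
\end{enumerate}
\end{theorem}

For~$\gamma=0$, one recovers the range~$1\leqslant\beta\leqslant2$ known for standard HMC~\cite{LBBG}. For every~$\beta>0$, there is an interval of exponents~$\gamma$, of length~$\beta$, for which RMHMC is geometrically ergodic.

\begin{remark}\label{rem:examples}
The verification at the beginning of Section~\ref{sec:proof_sharp} also gives Assumption~\ref{ass:geo} in the following cases.
\begin{itemize}
\item $V=\jq^\beta$ with~$\beta>1$, and the Hessian metric~$D=(\nabla^2V)^{-1}$. The scales~$\ell$ and~$F$ are those of~$\gamma=2-\beta$.
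\item $V>0$ and~$D$ are homogeneous of degrees~$\beta>0$ and~$\gamma\in[2-2\beta,2-\beta]$ for large~$|q|$, without any radial symmetry, and either~$3\beta+2\gamma\leqslant4$ or~$\nabla V^\tr D\nabla(\nabla V^\tr D\nabla V)>0$ for large~$|q|$.
\end{itemize}
Student distributions are covered as well. For~$V=(k+m)\ln\jq$ with~$k>0$ and~$D=\jq^2\,\I_m$, one can take~$\ell$ and~$F$ constant, and~$U=k\ln\jq$ satisfies~$\cL U\to-k^2$.
\end{remark}

\section{Proofs of the technical results}\label{sec:proofs}

We use two classical facts on an irreducible and aperiodic Markov chain with an invariant probability measure. First, this measure is unique, and the chain is ergodic from almost every initial condition~\cite[Theorems~9.0.1, 10.0.1, 13.3.3 and~17.0.1]{MT}. Second, the chain is geometrically ergodic if~$PW\leqslant\varrho W+C\mathbf 1_K$ for some~$\varrho<1$, a small set~$K$ and a finite function~$W$ bounded from below by a positive constant~\cite[Theorem~15.0.1]{MT}.

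\subsection{Proof of Theorem~\ref{thm:criterion}}\label{sec:proof_criterion}

\paragraph{Item (i).} Let~$x_0=(q_0,p_0)\in\cB$ with~$\nabla_pQ(x_0)$ invertible. The map~$\Theta(q,p)=(q,Q(q,p))$ is a diffeomorphism from a relatively compact neighborhood~$\Omega$ of~$x_0$ in~$\cB$ onto a product~$N\times N'$ of open balls. Since~$\psi$ is an involution, $\Theta(\psi(q,p))=(Q(q,p),q)$, so that~$\Theta$ is also a diffeomorphism from~$\psi(\Omega)$ onto~$N'\times N$. The function~$a$ and the density of~$\mu(\dd p|q)$ are continuous and positive on~$\cB$. A change of variables then gives~$c>0$ such that
\begin{equation}\label{eq:minor}
P(q,\cdot)\geqslant c\,\Leb_{N'}\quad(q\in N),\qquad P(q',\cdot)\geqslant c\,\Leb_N\quad(q'\in N'),
\end{equation}
where~$\Leb_N$ is the Lebesgue measure on~$N$. Although~$N'$ may be far from~$N$, every position thus has a neighborhood~$N$ on which~$P^2(q,\cdot)\geqslant c'\Leb_N$.

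We now chain these bounds, as in~\cite[Theorem~2.2]{RT96}. Since~$\cO$ is connected, a compact set~$K\subset\cO$ can be covered by finitely many such neighborhoods with a connected union. Passing through their overlaps, we obtain, for all large~$n$, a constant~$c_n>0$ such that~$P^{2n}(q,\cdot)\geqslant c_n\Leb_K$ for~$q\in K$. Enlarging~$K$ so that it has positive measure shows that compact sets are small. Given~$q$ and a set~$E$ of positive measure, choose~$K$ containing~$q$, the associated ball~$N'$, and a part of~$E$ of positive measure. Then~$P^n(q,E)>0$ for all large~$n$, even or odd. This gives irreducibility and aperiodicity.

For GHMC, use~\eqref{eq:refresh} before and after the Metropolis step. For any~$x\in N\times\R^m$, the same change of variables shows that~$\PG(x,\cdot)$ charges every subset of~$N'\times\R^m$ of positive measure, and likewise with~$N$ and~$N'$ exchanged. The chaining argument gives~$\PG^n(x,E)>0$ for any~$x\in\cX$, any~$E\subset\cX$ of positive measure and all large~$n$. The remaining statements follow from the first fact recalled above.

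\paragraph{Item (ii).} The chains are not ergodic from a frozen position. For the converse, we first check that~$\nabla_pQ$ is invertible on all of~$\cB$. Consider a variation~$\delta p$, at fixed~$q$, for which~$\delta q'=0$. For GSV, the second equation of~\eqref{eq:GSV} gives~$(\nabla_p^2H(q,u)+\nabla_p^2H(q',u))\delta u=0$. Hence~$\delta u=0$, and~$\delta p=0$ by the first equation. For IMR, $\delta\bar q=0$ and~$\nabla_p^2H(\bar q,\bar p)\delta\bar p=0$. Hence~$\delta\bar p=0$, and~$\delta p=0$ since~$p=\bar p+\frac{\dt}{2}\nabla_qH(\bar q,\bar p)$.

If no position is frozen, item~(i) therefore applies. Moreover, $Q(q,\cdot)$ is a local diffeomorphism, so that the preimage of a null set is a null set. From any initial condition, the state at the end of the first iteration with an accepted proposal thus has an absolutely continuous law. By item~(i) and the strong Markov property, it remains to show that some proposal is accepted almost surely.

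Let~$q$ be the initial position. For some~$\eta>0$, the set~$\{a(q,\cdot)>\eta\}$ has positive measure. The probability that all proposals are rejected is~$\E\prod_n(1-a(q,p_n))$, where~$(p_n)$ is the sequence of momenta which are tested when rejection is forced at each iteration. For HMC, these momenta are independent with law~$\mu(\dd p|q)$. For GHMC, they form a Markov chain with kernel~$S\cR_q\cR_q$. This kernel has a positive density and preserves~$\mu(\dd p|q)$, so it is Harris recurrent~\cite[Corollary~1]{Tierney}. In both cases~$a(q,p_n)>\eta$ infinitely often, and the product vanishes. \qed

\subsection{Estimates along one trajectory}\label{sec:trajectory}

The next lemma shows that the check is passed when the trajectory is short compared to~$\ell$, and identifies the leading term of the energy error. This error can be large in the tails, so that its sign is needed, as in the separable case~\cite{DMS}. For a given position~$q$, set
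\[
g=\nabla U_q(0),\qquad b(\xi)=\big(\xi\cdot\nabla D_q(0)\big)\xi-\frac12\nabla_z\big(\xi^\tr D_q(z)\xi\big)\Big|_{z=0}.
\]

\begin{lemma}\label{lem:trajectory}
Let~$(\ell,F)$ be admissible at~$q$. For~$p\in\R^m$, set~$\xi=D(q)^{1/2}p$ and~$M=|\xi|+TF$, and assume that
\begin{equation}\label{eq:good}
TM\leqslant\ell/100.
\end{equation}
Then~$(q,p)\in\cB$. The displacement~$z=D(q)^{-1/2}(Q(q,p)-q)$ and the energy error~$\delta H=H(\psi(q,p))-H(q,p)$ satisfy~$|z|\leqslant6TM$ and
\begin{align}
z&=T\xi+\frac{T^2}{2}\big(b(\xi)-g\big)+\rO\Big(\frac{T^3FM}{\ell}+\frac{T^3M^3}{\ell^2}\Big)=T\xi-\frac{T^2}{2}g+\rO\Big(\frac{T^2M^2}{\ell}\Big),\label{eq:z}\\
L^2\,\delta H&=-\frac{T^4}{16}\big(\nabla U^\tr D\nabla\Gamma\big)(q)+\rO\Big(\frac{T^3F^2|\xi|}{\ell}+\frac{T^2M^4}{\ell^2}\Big).\label{eq:dH}
\end{align}
The constants in the remainders depend only on~$m$.
\end{lemma}

\begin{proof}
The scheme and both iterative methods commute with affine changes of the position, the momenta being transformed by the inverse transpose. We may thus assume that~$q=0$, $U=U_q$, $D=D_q$ and~$p=\xi$. Set~$\rho=TM/\ell\leqslant1/100$ and~$\Lambda=F+5M^2/\ell$, so that~$T\Lambda\leqslant TF+M/20\leqslant2M$. For~$|y|\leqslant\ell$ and~$|u|\leqslant3M$,
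\begin{equation}\label{eq:Hbounds}
\|D(y)\|\leqslant2,\qquad\|\nabla_q^kH(y,u)\|\leqslant\Lambda\ell^{1-k},\quad k=1,2,3.
\end{equation}

\emph{Step 1: convergence of the solver.} Suppose that a map~$G$ satisfies~$\|\nabla G\|\leqslant1/10$ on the closed ball of center~$y_0$ and radius~$R$, and that~$|G(y_0)-y_0|\leqslant R/4$. Then~$G$ has a unique fixed point~$y_\star$ in this ball, and~$|y_\star-y_0|\leqslant\frac{10}{9}|G(y_0)-y_0|$. A fixed-point iteration multiplies the distance to~$y_\star$ by at most~$1/10$, and a Newton iteration by at most~$\frac{10}{9}\cdot\frac{2}{10}$. Both methods started from~$y_0$ therefore stay in the ball and converge to~$y_\star$.

Consider one step of GSV from~$(y,\zeta)$, with~$|y|\leqslant\ell/2$ and~$|\zeta|\leqslant2M$. We have~$\|\nabla G_1(u)\|\leqslant\dt|u|/(2\ell)$ and~$|G_1(0)|\leqslant5M/2$. The previous observation applies with~$y_0=0$ and~$R=\ell/(5\dt)\geqslant20M$, and gives~$|u|\leqslant3M$. It then applies to~$G_2$ with~$y_0=y$ and~$R=\ell/2$, since~$\|\nabla G_2\|\leqslant\dt|u|/(2\ell)$ and~$|G_2(y)-y|\leqslant6\dt M$. The solver thus succeeds. By~\eqref{eq:Hbounds}, the position changes by at most~$6\dt M$ and the momentum by at most~$\dt\Lambda$.

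Denote by~$(z_j,p_j)$ the successive configurations and by~$u_j$ the intermediate momenta. By induction, the~$L$ steps succeed, with
\[
|z_j|\leqslant6j\dt M\leqslant\ell/2,\qquad|p_j|\leqslant|\xi|+j\dt\Lambda\leqslant2M,\qquad|u_j-\xi|\leqslant T\Lambda.
\]
The same argument applies to the step from~$(z_{j+1},-p_{j+1})$. For this step, $-u_j$ and~$z_j$ are fixed points lying in the two balls of uniqueness, so they are the ones returned by the solver. Hence~$(q,p)\in\cB$.

\emph{Step 2: the displacement.} The bounds above give~$z_j=j\dt\,\xi+\rO(T^2\Lambda)$, and all the forces evaluated along the trajectory are equal to~$\nabla_qH(0,\xi)+\rO(\rho\Lambda)$. With~$t_j=(j+\frac12)\dt$, it follows that
\begin{align*}
u_j&=\xi-t_j\nabla_qH(0,\xi)+\rO(\rho T\Lambda),\\
\tfrac12\big(D(z_j)+D(z_{j+1})\big)&=\I_m+t_j\,\xi\cdot\nabla D(0)+\rO(T^2\Lambda/\ell).
\end{align*}
Multiplying these expressions gives
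\[
z_{j+1}-z_j=\dt\,\big[\xi+t_j(b(\xi)-g)+\rO(\rho T\Lambda)\big].
\]
Since~$\dt\sum_{j<L}t_j=T^2/2$, we obtain the first equality in~\eqref{eq:z}. The second one follows from~$|b(\xi)|\leqslant2M^2/\ell$ and~$T\Lambda\leqslant2M$.

\emph{Step 3: the energy error.} Fix~$j$. Write~$u=u_j$, $d=z_{j+1}-z_j$, and, for~$i=0,1$, $D_i=D(z_{j+i})$ and~$w_i=\nabla_qH(z_{j+i},u)$. The scheme gives
\[
p_j=u+\frac{\dt}{2}w_0,\qquad p_{j+1}=u-\frac{\dt}{2}w_1,\qquad\dt D_1u-d=d-\dt D_0u=\frac{\dt}{2}(D_1-D_0)u.
\]
Expanding the kinetic energies leads to the exact identity
\begin{align*}
H(z_{j+1},p_{j+1})-H(z_j,p_j)={}&\Big[H(z_{j+1},u)-H(z_j,u)-\frac12(w_0+w_1)\cdot d\Big]\\
&-\frac{\dt}{4}(w_1-w_0)^\tr(D_1-D_0)u+\frac{\dt^2}{8}\big(w_1^\tr D_1w_1-w_0^\tr D_0w_0\big).
\end{align*}
The first term is the error of the trapezoidal rule. By~\eqref{eq:Hbounds} and~$|d|\leqslant6\dt M$, the first two terms are~$\rO(\Lambda\dt^3M^3/\ell^2)$. Next, the function~$y\mapsto\nabla_qH(y,u)^\tr D(y)\nabla_qH(y,u)-\Gamma(y)$ has a gradient of size~$\rO(\Lambda M^2/\ell^2)$. The third term is thus~$\frac{\dt^2}{8}(\Gamma(z_{j+1})-\Gamma(z_j))$, up to an error of the same size as the first two terms. Summing over~$j$ and using~$T\Lambda\leqslant2M$,
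\[
\delta H=\frac{\dt^2}{8}\big(\Gamma(z)-\Gamma(0)\big)+\rO\Big(\frac{\dt^2M^4}{\ell^2}\Big).
\]
Finally, $\|\nabla^k\Gamma\|=\rO(F^2\ell^{-k})$ for~$k=1,2$, so that~\eqref{eq:z} gives
\[
\Gamma(z)-\Gamma(0)=\nabla\Gamma(0)\cdot\Big(T\xi-\frac{T^2}{2}g\Big)+\rO\Big(\frac{F^2T^2M^2}{\ell^2}\Big).
\]
This proves~\eqref{eq:dH}, since~$TF\leqslant M$ and~$L\dt=T$.
\end{proof}

\begin{remark}
The weak consistency result~\cite[Proposition~11]{LSS} assumes a polynomial bound in~$\dt$ on the probability that the check fails, and a faster decay is observed numerically there. Lemma~\ref{lem:trajectory} proves such bounds for GSV with solvers started from rest. Under~\cite[Assumption~3]{LSS} with~$\cO=\R^m$, the scales~$\ell=c\jq^{-k}$ and~$F=C\jq^k$ are admissible for some~$k$, and the indicator of a failure is at most~$(100\,TM/\ell)^n$ for every~$n$. The assumed bound therefore holds with any exponent. Under~\ref{H1} and for small~$T$, the probability of a failure is at most~$C\e^{-c/T^2}$, uniformly in~$q$.
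\end{remark}

\subsection{Lyapunov estimates}\label{sec:drift}

Suppose that Assumption~\ref{ass:geo} holds. From now on, constants may depend on the data of this assumption, but not on~$q$, $L$ or~$\dt$. Set
\[
\theta=\frac12\min(1,c_0),\qquad W=\e^{\theta U},\qquad s=TF(q),\qquad\tau=\frac{T^2F(q)}{\ell(q)}.
\]

\begin{lemma}\label{lem:drift}
The ratio~$PW/W$ is bounded. Moreover:
\begin{enumerate}[label=(\alph*)]
\item There is~$s_0>0$ such that~$PW/W=1+\frac{\theta T^2}{2}(\cL U+\theta\Gamma)+\rO(s^3)$ whenever~$s\leqslant s_0$.
\item For any~$\overline T>0$, there are~$\tau_\star,\kappa_0>0$ such that~$PW/W\leqslant1-\kappa_0\min(1,s^2)$ whenever~$T\leqslant\overline T$, $\tau\leqslant\tau_\star$ and~$q\notin K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let~$\xi\sim\cN(0,\I_m)$, $p=D(q)^{-1/2}\xi$ and~$\delta U=U(Q(q,p))-U(q)$. Then~$PW/W-1=\E[Y]$, where~$Y=a\,(\e^{\theta\delta U}-1)$ on~$\cB$ and~$Y=0$ otherwise. On~$\cB$, we have~$a\leqslant\e^{-\theta\delta H}$ and~$\delta U\leqslant\delta H+|\xi|^2/2$. Whichever solution the solver selects,
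\begin{equation}\label{eq:dom}
-1\leqslant Y\leqslant\e^{\theta|\xi|^2/2}.
\end{equation}
The upper bound is integrable, which proves the first claim.

By~\ref{H1}, we have~$T\leqslant s$, $\tau\leqslant C_0T^2$ and~$T^2/\ell^2\leqslant C_0\tau$. When~$\tau$ is small, \eqref{eq:good} therefore holds for~$|\xi|\leqslant c\tau^{-1/2}$. For such~$\xi$, Lemma~\ref{lem:trajectory} gives
\begin{equation}\label{eq:dU}
\delta U=Tg\cdot\xi-\frac{T^2}{2}|g|^2+\rO\big(\tau(s+|\xi|)^2\big),
\end{equation}
and the remainder in~\eqref{eq:dH} is~$\rO(\tau s|\xi|+\tau|\xi|^4+\tau^2s^2)$. The leading term in~\eqref{eq:dH} is~$\rO(\tau s^2)$, and it is at most~$(C_0T^4-c_0\tau s^2)/16$ by~\ref{H3}. Using Young's inequality, we obtain, for small~$\tau$,
\begin{equation}\label{eq:dH2}
|\delta H|\leqslant C\tau(1+s)^2(1+|\xi|)^4,\qquad\delta H\leqslant C_0T^4+C\tau(1+|\xi|)^4.
\end{equation}
Note that the second bound does not involve~$s$.

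\emph{Proof of (a).} By~\eqref{eq:dom}, the event~$|\xi|>s^{-1/4}$ contributes~$\rO(s^3)$ to~$\E[Y]$. On its complement, and for small~$s$, condition~\eqref{eq:good} holds, $|\delta U|\leqslant6s(1+|\xi|)\leqslant1$, and~$1-a\leqslant|\delta H|\leqslant Cs^2(1+|\xi|)^4$. The first expansion in~\eqref{eq:z} and Taylor's formula then give
\[
Y=\theta Tg\cdot\xi+\frac{\theta T^2}{2}\Big[g\cdot(b(\xi)-g)+\xi^\tr\nabla^2U_q(0)\xi+\theta(g\cdot\xi)^2\Big]+\rO\big(s^3(1+|\xi|)^6\big).
\]
In the coordinates~$z$, the gradient of~$V$ at the origin is~$g+\frac12\nabla\operatorname{Tr}D_q(0)$, while~$\E[b(\xi)]=\operatorname{div}D_q(0)-\frac12\nabla\operatorname{Tr}D_q(0)$. Thus~$\E[b(\xi)]-g$ is the drift of~$\cL$, as in~\cite[Lemma~10]{LSS}, and the expectation of the bracket is~$(\cL U+\theta\Gamma)(q)$. This proves~(a). The same computation shows that, for~$f\in\cC_c^\infty(\cO)$ and uniformly on compact sets,
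\begin{equation}\label{eq:consistency}
Pf=f+\frac{T^2}{2}\cL f+\rO(T^3).
\end{equation}

\emph{Proof of (b).} If the claim fails, there is a sequence of triples~$(q,L,\dt)$ with~$q\notin K_0$, $T\leqslant\overline T$, $\tau\to0$ and~$\liminf\E[Y]/\min(1,s^2)\geqslant0$. Upon extraction, $s$ converges in~$[0,\infty]$. Since~$\cL U=-|g|^2+\rO(F/\ell)$, condition~\ref{H2} gives
\begin{equation}\label{eq:g}
c_0s^2-C\tau\leqslant T^2|g|^2\leqslant s^2.
\end{equation}
Each fixed~$\xi$ eventually satisfies~\eqref{eq:good}. We distinguish three cases.
\begin{itemize}
\item If~$s\to0$, then~(a), \ref{H2} and~$\Gamma\leqslant F^2$ give~$\E[Y]\leqslant-\theta c_0s^2/4+\rO(s^3)$.
\item If~$s$ has a finite positive limit, we may assume by~\eqref{eq:g} that~$Tg\to w\neq0$. By~\eqref{eq:dU} and~\eqref{eq:dH2}, $\delta U\to w\cdot\xi-|w|^2/2$ and~$a\to1$. Dominated convergence gives~$\E[Y]\to\e^{-\theta(1-\theta)|w|^2/2}-1<0$.
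\item If~$s\to\infty$, then~$\delta U\to-\infty$ by~\eqref{eq:dU} and~\eqref{eq:g}, while~$\liminf a\geqslant\exp(-C_0\overline T^4)$ by the second bound in~\eqref{eq:dH2}. Fatou's lemma and~\eqref{eq:dom} give~$\limsup\E[Y]\leqslant-\exp(-C_0\overline T^4)$.
\end{itemize}
Each case leads to a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geometric}}\label{sec:gap}

\paragraph{Geometric ergodicity.} In case~(iii), all positions are mobile by Theorem~\ref{thm:ergodic}. Let us check that this also holds for any~$L$ when~$T$ is small, by a topological argument in the spirit of~\cite{DMS}. In this case~$\tau\leqslant C_0T^2$ is uniformly small. For~$|\xi|\leqslant s$, condition~\eqref{eq:good} holds, and~\eqref{eq:z} shows that the map~$\xi\mapsto z/T+Tg/2$ moves each point by at most~$C\tau s\leqslant s/2$. By Brouwer's theorem, its image contains the ball of radius~$s/2$. By Sard's theorem, it has a regular point, so that~$q$ is mobile.

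In both cases, Theorem~\ref{thm:criterion} shows that~$P$ is irreducible and aperiodic and that compact sets are small. We have~$\tau\leqslant\tau_\star$ everywhere when~$T$ is small, and outside a compact set in case~(iii). Since~$s\geqslant T$, Lemma~\ref{lem:drift} gives~$PW\leqslant(1-\kappa_0\min(1,T^2))W+C\mathbf 1_K$ for a compact set~$K$. This proves~(iii) and the first statement of~(i).

\paragraph{Two estimates on the Dirichlet forms.} Norms and scalar products without subscript are those of~$L^2(\pi)$. Set
\[
\cE_\pm(f)=\|f\|^2\pm\langle f,Pf\rangle=\frac12\iint\big(f(q)\pm f(q')\big)^2\,\pi(\dd q)P(q,\dd q').
\]
Then~$1-\|P\|_0$ is the infimum of~$\min(\cE_-(f),\cE_+(f))$ over functions with mean zero and norm~$1$.

The first estimate controls the tails, and is a discrete version of the argument of~\cite{BBCG}. Reversibility and the inequality
\[
2|f(q)f(q')|\leqslant f(q)^2\frac{W(q')}{W(q)}+f(q')^2\frac{W(q)}{W(q')}
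\]
imply that~$\cE_\pm(f)\geqslant\int f^2(1-PW/W)\,\dd\pi$. We use Lemma~\ref{lem:drift}(a) on~$K_0$ and Lemma~\ref{lem:drift}(b) elsewhere. For small~$T$, this gives
\begin{equation}\label{eq:tail}
\kappa_0\int\min(T^{-2},F^2)f^2\,\dd\pi\leqslant\frac{\cE_\pm(f)}{T^2}+C\int_{K_0}f^2\,\dd\pi.
\end{equation}

The second estimate is local. On a compact subset of~$\cX$ and for small~$\dt$, Step~1 of Lemma~\ref{lem:trajectory} shows that the solver returns the solution given by the implicit function theorem at~$\dt=0$. One step is then~$x\mapsto x+\dt X(x)+\rO(\dt^2)$ in~$\cC^1$, where~$X$ is the Hamiltonian vector field. The composition of~$L$ steps is~$x+TX(x)+\rO(T^2)$ in~$\cC^1$, uniformly in~$L$. As~$T\to0$, the map~$p\mapsto v=(Q(q,p)-q)/T$ therefore converges in~$\cC^1$ to~$p\mapsto D(q)p$, and~$a\to1$, uniformly on compact sets. Let~$\cN_q$ be the density of~$\cN(0,D(q))$. Changing variables from~$p$ to~$v$ on a large ball, we obtain, for any compact~$K\subset\cO$ and~$R>0$,
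\begin{equation}\label{eq:local}
2\cE_\pm(f)\geqslant(1-\mathrm{o}(1))\int_K\int_{|v|\leqslant R}\big(f(q)\pm f(q+Tv)\big)^2\,\cN_q(v)\,\dd v\,\pi(\dd q),
\end{equation}
where~$\mathrm{o}(1)\to0$ as~$T\to0$, uniformly in~$f$ and~$L$.

\paragraph{The negative part of the spectrum.} Write
\[
2f(q)=[f(q)+f(q+Tv)]-[f(q+Tv)+f(q+2Tv)]+[f(q)+f(q+2Tv)].
\]
Square this identity, integrate over~$q\in K$ and~$|v|\leqslant1$, and apply~\eqref{eq:local} on a compact neighborhood of~$K$ with~$R=2$. This gives~$\int_Kf^2\,\dd\pi\leqslant C_K\cE_+(f)$ for small~$T$. If~$F\geqslant A$ outside~$K$, it follows from~\eqref{eq:tail} that
\begin{equation}\label{eq:negative}
\liminf_{T\to0}\ \inf_{\|f\|=1}\frac{\cE_+(f)}{T^2}\geqslant\kappa_0A^2.
\end{equation}
One can always take~$A=1$, and~$A$ is arbitrary when~$F\to\infty$.

\paragraph{A compactness property.} We follow the approach of Bourgain, Brezis and Mironescu~\cite{BBM}. Consider any sequence of parameters~$(L,\dt)$ with~$T=T_n\to0$, and functions~$f_n$ with~$\|f_n\|=1$ and~$\cE_-(f_n)\leqslant CT_n^2$. We claim that a subsequence converges in~$L^2_{\mathrm{loc}}(\cO)$ to some~$f\in H^1_{\mathrm{loc}}(\cO)$, with
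\begin{equation}\label{eq:liminf}
\int\nabla f^\tr D\nabla f\,\dd\pi\leqslant\liminf_{n\to\infty}\frac{2\cE_-(f_n)}{T_n^2}.
\end{equation}
We first pass to a subsequence which realizes the lower limit. By~\eqref{eq:local}, the difference quotients~$d_n(q,v)=(f_n(q+T_nv)-f_n(q))/T_n$ are bounded in~$L^2$ on each compact subset of~$\cO\times\R^m$, for large~$n$. For~$|w|\leqslant T_n$, average the identity
\[
f_n(q+w)-f_n(q)=T_n\big[d_n(q,v)-d_n(q+w,v-w/T_n)\big]
\]
over~$|v|\leqslant1$ to obtain~$\|f_n(\cdot+w)-f_n\|_{L^2(K)}\leqslant C_KT_n$. Splitting a longer translation into steps of length at most~$T_n$ gives~$\|f_n(\cdot+w)-f_n\|_{L^2(K)}\leqslant C_K(|w|+T_n)$ for all small~$w$. Since~$T_n\to0$, the Kolmogorov--Riesz theorem and a diagonal extraction provide a limit~$f$ in~$L^2_{\mathrm{loc}}$. Then~$d_n\to v\cdot\nabla f$ in the sense of distributions, and hence weakly in~$L^2_{\mathrm{loc}}$. In particular~$f\in H^1_{\mathrm{loc}}$. Inequality~\eqref{eq:liminf} follows from~\eqref{eq:local} by weak lower semicontinuity, upon letting~$K\uparrow\cO$ and~$R\to\infty$, because~$\int(v\cdot\nabla f)^2\cN_q(v)\,\dd v=\nabla f^\tr D\nabla f$.

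\paragraph{End of the proof of (i).} Suppose that no constants~$T_\star,\kappa$ exist. By~\eqref{eq:negative}, there are~$T_n\to0$ and~$f_n$ with mean zero and norm~$1$ such that~$\cE_-(f_n)/T_n^2\to0$. By~\eqref{eq:liminf} and the connectedness of~$\cO$, a subsequence converges in~$L^2_{\mathrm{loc}}$ to a constant~$c$. Applying~\eqref{eq:tail} to~$f_n-c$, with~$F\geqslant1$, gives~$\|f_n-c\|\to0$. This contradicts~$\|f_n-c\|^2=1+c^2$.

\paragraph{Proof of (ii).} For~$f\in\cC_c^\infty(\cO)$, \eqref{eq:consistency} gives~$2\cE_-(f)/T^2\to-\langle f,\cL f\rangle=\int\nabla f^\tr D\nabla f\,\dd\pi$. Hence~$\limsup2(1-\|P\|_0)/T^2\leqslant\lambda$.

For the converse, \eqref{eq:negative} with~$A$ arbitrary shows that only~$\cE_-$ matters. Take~$T_n\to0$ and~$f_n$ with mean zero and norm~$1$ such that~$2\cE_-(f_n)/T_n^2$ tends to~$\liminf2(1-\|P\|_0)/T^2$. Let~$f$ be a limit as in~\eqref{eq:liminf}. Since~$F\to\infty$, \eqref{eq:tail} prevents any loss of mass at infinity, so that~$f_n\to f$ in~$L^2(\pi)$. Thus~$f$ has mean zero and norm~$1$, and~$\int F^2f^2\,\dd\pi<\infty$ by Fatou's lemma.

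Let~$\phi\in\cC_c^\infty(\R)$ be equal to~$1$ near~$0$. The functions~$\phi_j=\phi(U/j)$ have compact support and satisfy~$\nabla\phi_j^\tr D\nabla\phi_j\leqslant CF^2/j^2$. Hence~$\phi_jf\to f$, both in~$L^2(\pi)$ and for the energy on the left-hand side of~\eqref{eq:liminf}. After mollification, the functions~$\phi_jf$ can be used in the definition of~$\lambda$. Therefore~$\lambda\leqslant\int\nabla f^\tr D\nabla f\,\dd\pi$, and~\eqref{eq:liminf} concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:proof_sharp}

Here~$U=\jq^\beta-\frac{m\gamma}{2}\ln\jq$ has compact sublevel sets, $\|\nabla^kU\|\leqslant C\jq^{\beta-k}$ and~$\|\nabla^kD\|\leqslant C\jq^{\gamma-k}$. For all~$\beta>0$ and~$\gamma\in\R$, the scales
\[
\ell=c\jq^{1-\gamma/2},\qquad F=C\jq^\nu,\qquad\nu=\beta-1+\frac\gamma2,
\]
are thus admissible when~$c$ is small and~$C$ is large.

\paragraph{Item (i).} The inequalities~$2-2\beta\leqslant\gamma\leqslant2-\beta$ amount to~$0\leqslant\nu\leqslant1-\gamma/2$. This gives~\ref{H1} and the two statements on limits. Next, $\cL U=-\Gamma+\rO(F/\ell)$ with~$\Gamma\sim\beta^2|q|^{2\nu}$ and~$F\ell\to\infty$, which gives~\ref{H2}. Finally,
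\[
\nabla U^\tr D\nabla\Gamma=\big(2\nu\beta^3+\mathrm{o}(1)\big)|q|^{3\beta+2\gamma-4},
\]
and~$F^3/\ell$ is a multiple of~$\jq^{3\beta+2\gamma-4}$. This gives~\ref{H3} when~$\nu>0$. When~$\nu=0$, both quantities are bounded, and~\ref{H3} holds with~$C_0$ large.

\paragraph{Item (ii).} The two mechanisms are classical: vanishing acceptance probabilities~\cite{RT96}, and increments which are too short for the tails of the target~\cite{JT}. Fix~$\dt$, $L$ and~$A>0$, and consider momenta with~$|\xi|\leqslant A$. Constants may now depend on these parameters.

Suppose first that~$\gamma>2-\beta$. Let~$(q_j,p_j,u_j)$ be \emph{any} solution of~$L$ steps of~\eqref{eq:GSV} starting from~$(q,p)$, and set~$r_j=|q_j|$. We claim that~$r_{j+1}>2r_j$ for all~$j<L$ when~$r_0$ is large. Otherwise, let~$j$ be the first index with~$r_{j+1}\leqslant2r_j$. The relations
\[
|q_{i+1}-q_i|=\frac{\dt}{2}\big(\langle q_i\rangle^\gamma+\langle q_{i+1}\rangle^\gamma\big)|u_i|
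\]
give~$|u_j|\leqslant Cr_j^{1-\gamma}$, and also~$|u_{j-1}|\leqslant Cr_j^{1-\gamma}$ if~$j\geqslant1$. For such momenta, $\nabla_qH(q_j,u)=\nabla U(q_j)+\rO(r_j^{1-\gamma})$. Now~$p_j=u_j+\frac{\dt}{2}\nabla_qH(q_j,u_j)$, while~$p_j=u_{j-1}-\frac{\dt}{2}\nabla_qH(q_j,u_{j-1})$ if~$j\geqslant1$, and~$|p_0|\leqslant Cr_0^{-\gamma/2}$. In both cases,
\[
|\nabla U(q_j)|\leqslant C\big(r_j^{1-\gamma}+r_j^{-\gamma/2}\big).
\]
This is impossible for large~$r_j\geqslant r_0$, since~$\beta-1>\max(1-\gamma,-\gamma/2)$. The claim follows, so that~$\delta H\geqslant U(q_L)-U(q)-A^2/2\to\infty$. Hence~$a\to0$ as~$|q|\to\infty$, uniformly in~$|\xi|\leqslant A$.

Suppose next that~$\gamma<2-2\beta$. Then~$\nu<0$ and~$\ell\to\infty$, so that Lemma~\ref{lem:trajectory} applies for large~$|q|$. It gives~$|Q-q|\leqslant C\jq^{\gamma/2}$, and hence~$|V(Q)-V(q)|\leqslant C\jq^\nu\to0$, uniformly in~$|\xi|\leqslant A$.

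Let~$E_t=\{V>t\}$. In both cases, for any~$\eta>0$ and all large~$t$,
\[
\frac{\cE_-(\mathbf 1_{E_t})}{\pi(E_t)}=\frac{1}{\pi(E_t)}\int_{E_t}P(q,E_t^c)\,\pi(\dd q)\leqslant\mathbb P(|\xi|>A)+\eta+\frac{\pi(t<V\leqslant t+\eta)}{\pi(V>t)}.
\]
Under~$\pi$, the density of~$V$ is equivalent to a multiple of~$t^{m/\beta-1}\e^{-t}$ as~$t\to\infty$. The last ratio thus tends to~$1-\e^{-\eta}$. Letting~$t\to\infty$, and then~$\eta\to0$ and~$A\to\infty$, shows that~$\|P\|_0=1$. \qed

\end{document}
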